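# Exact Stability Region of Diffusion Adaptive Filters With Bounded Vector Regressors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xie and Guo proved that diffusion normalized least-mean-squares filters on a fixed undirected network are $L_p$-exponentially stable under a cooperative information condition, provided that the step-sizes are small enough. In this paper, we determine all the weights and step-sizes for which this conclusion holds for bounded regressors of dimension at least two. For any real combination matrix with unit row sums, stability for all such regressors satisfying the information condition is equivalent to three requirements: the matrix achieves consensus, its normalized left eigenvector for the eigenvalue one is positive, and an explicit matrix inequality holds on the unit circle. In the interior of this region, boundedness of the regressors is not needed. If only the inequality fails, the filter diverges exponentially for some periodic regressors that excite every sensor. We also treat Markovian switching networks that achieve mean-square consensus, with regressors allowed to depend on the current and past network modes. The exact mean-square stability region is then the closure of a set described by linear matrix inequalities. The regressors are not assumed to be independent or stationary.**

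***Index Terms*—Circle criterion, diffusion strategies, distributed adaptive filters, least mean squares, Markovian switching, stochastic stability.**

## I. Introduction

In a diffusion adaptive filter, each sensor alternates between correcting its estimate with its own data and combining it with the estimates of its neighbors [3]. The designer chooses the combination weights and the step-sizes, but usually has little control over the regressors. It is therefore important to know which designs are stable for every sufficiently informative signal.

Much of the theory assumes independent or stationary regressors, see, e.g., [3]–[5]. Building on the conditional excitation condition of Guo [2], Xie and Guo [1] removed these assumptions for the diffusion normalized least-mean-squares (NLMS) algorithms. Their main theorem, which is the closest earlier result to ours, gives $L_p$-exponential stability under a cooperative information condition. It requires fixed, symmetric, nonnegative weights on a connected graph with self-loops, and its step-size bound [1, eq. (41)] is always below $1/18$. The consensus strategy was studied in [6]. Later, Gan *et al.* [7] analyzed forgetting factor least squares, including over Markovian switching digraphs, and Gan *et al.* [8] analyzed consensus NLMS with compressed communication.

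The necessity results in [1] and [6] concern the signals. For the design, these works give only sufficient conditions. They do not decide how large unequal step-sizes may be, or when negative weights, which can accelerate averaging [9], are safe.

In this paper, we give a necessary and sufficient condition on the design, for bounded regressors of dimension $m\ge2$. For a fixed network, we classify all real combination matrices with unit row sums and all positive step-sizes. We obtain this from a mean-square result for Markovian switching networks that achieve mean-square consensus, which also covers the consensus strategy and linear schemes with memory.

Our condition is a circle criterion, and several of the tools are classical. Passivity together with excitation is a standard route to exponential stability [10], and a loss of positive realness can destabilize slow adaptation [11]. We use the available storage of Willems [12], the Kalman–Yakubovich–Popov (KYP) lemma [13], and the reduction of a matrix product to a scalar product from [2]. Fitting data to a prescribed trajectory is also a known idea in the worst-case analysis of algorithms [14].

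The main difficulty is necessity. General converse theorems for such criteria allow a destabilizing feedback with memory [15], [16]. An NLMS correction is memoryless, and it must satisfy a sector inequality at every sensor and every instant. We overcome this by superposing a small signal in one coordinate on a large common error in another. Second-order corrections in the large coordinate enforce all these inequalities at once, and the growth of the common error is then governed by the violation of passivity.

Sections II and III give the model and the definitions. The main results are stated in Section IV and proved in Section V. Section VI contains examples, and Section VII concludes the paper.

## II. Problem Formulation

Sensor $i=1,\dots,n$ observes
$$y_k^i=(\varphi_k^i)^T\theta_k+v_k^i,\qquad k\ge0,\tag{1}$$
where $\varphi_k^i\in\mathbb R^m$ is the regressor, $\theta_k$ is the unknown parameter, and $v_k^i$ is the noise. With step-size $\mu_i>0$, its NLMS correction at a point $\beta$ is
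$$\Delta_k^i(\beta)=\mu_i\frac{\varphi_k^i}{1+\|\varphi_k^i\|^2}\,[y_k^i-(\varphi_k^i)^T\beta].$$

Let $\mathcal A=\{a_{ij}\}$ be a real $n\times n$ matrix with $\mathcal A\mathbf 1=\mathbf 1$, where $\mathbf 1$ is the all-ones vector. Put $\beta_k^i=\sum_ja_{ij}\hat\theta_k^j$. We consider three strategies:

- Combine-then-adapt (CTA): $\hat\theta_{k+1}^i=\beta_k^i+\Delta_k^i(\beta_k^i)$.
- Adapt-then-combine (ATC): $\hat\theta_{k+1}^i=\sum_ja_{ij}[\hat\theta_k^j+\Delta_k^j(\hat\theta_k^j)]$.
- Consensus: $\hat\theta_{k+1}^i=\beta_k^i+\Delta_k^i(\hat\theta_k^i)$.

The weights and step-sizes may depend on a mode $\sigma_k$ in a finite set $\mathcal S$. The modes and regressors are adapted to a filtration $\{\mathcal F_k\}$, and
$$P(\sigma_{k+1}=t\mid\mathcal F_k)=p_{\sigma_kt}$$
for an irreducible stochastic matrix $\{p_{st}\}$. A *fixed network* has one mode.

Write $F_k^i=\varphi_k^i(\varphi_k^i)^T/(1+\|\varphi_k^i\|^2)$ and take the estimation errors as the rows of a matrix $X_k$. The homogeneous part of the error equation is
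$$X_{k+1}=A_{\sigma_k}X_k-B_{\sigma_k}W_k,\qquad U_k=C_{\sigma_k}X_k,\qquad w_k^i=\mu_{\sigma_k,i}F_k^iu_k^i,\tag{2}$$
where $(u_k^i)^T$ and $(w_k^i)^T$ are the $i$th rows of $U_k$ and $W_k$. The triple $(A,B,C)$ equals $(\mathcal A,I,\mathcal A)$ for CTA, $(\mathcal A,\mathcal A,I)$ for ATC, and $(\mathcal A,I,I)$ for consensus.

More generally, we allow any $A_s\in\mathbb R^{d\times d}$, $B_s\in\mathbb R^{d\times n}$ and $C_s\in\mathbb R^{n\times d}$ with
$$A_s\mathbf 1=\mathbf 1,\qquad C_s\mathbf 1=\mathbf 1.$$
Taking $d>n$ accommodates stored past estimates, as needed for delays or momentum.

## III. Some Definitions

We use the Euclidean norm for vectors and the Frobenius norm for matrices. Inequalities between Hermitian matrices refer to the semidefinite order. The standard basis of $\mathbb R^m$ is $e_1,\dots,e_m$, and $\mathbb E_s$ denotes expectation given $\sigma_0=s$. Let $\Psi(k,j)$ be the linear map $X_j\mapsto X_k$ defined by (2), with the induced norm.

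*Definition 3.1:* Equation (2) is *$L_p$-exponentially stable* if $\|\Psi(k,j)\|_{L_p}\le M\rho^{k-j}$ for all $k\ge j\ge0$, for some $M>0$ and $\rho\in(0,1)$. It *diverges* if $\mathbb E\|\Psi(k,0)\|\ge\alpha\rho^k$ for all $k$, for some $\alpha>0$ and $\rho>1$.

*Definition 3.2 ([2]):* A random sequence $\{\lambda_k\}$ in $[0,1]$ belongs to $S^0(\lambda)$ if, for some $M>0$,
$$\mathbb E\prod_{l=j+1}^k(1-\lambda_l)\le M\lambda^{k-j},\qquad k>j\ge0.$$

*Definition 3.3:* The regressors are *bounded* if all $\|\varphi_k^i\|$ are at most a deterministic constant. They are *individually exciting* if there are constants $h,\alpha>0$ such that $\sum_{j=k+1}^{k+h}F_j^i\ge\alpha I$ for all $i$ and $k$.

Finally, let the rows of $Q$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^d$. Put
$$\hat A_s=QA_sQ^T,\qquad \hat B_s=QB_s,\qquad \hat\Psi_k=\hat A_{\sigma_{k-1}}\cdots\hat A_{\sigma_0}.$$
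Since $QA_s=\hat A_sQ$, the product $\hat\Psi_k$ propagates the disagreement $QX$ in the absence of adaptation.

## IV. Main Results

*Condition 4.1 (Mean-Square Consensus):* For every $s\in\mathcal S$, $\mathbb E_s\|\hat\Psi_k\|^2\to0$.

*Condition 4.2 (Cooperative Information Condition [1]):* There are an integer $h>0$ and $\lambda\in(0,1)$ such that $\{\lambda_k\}\in S^0(\lambda)$, where
$$\lambda_k=\lambda_{\min}\Big\{\mathbb E\Big[\frac1{n(h+1)}\sum_{i=1}^n\sum_{j=k+1}^{k+h}F_j^i\,\Big|\,\mathcal F_k\Big]\Big\}.$$

Individually exciting regressors always satisfy Condition 4.2.

### A. Fixed Networks

Put $\Lambda=\operatorname{diag}\{\mu_1,\dots,\mu_n\}$. The first theorem makes no assumption on $\mathcal A$ beyond $\mathcal A\mathbf 1=\mathbf 1$.

**Theorem 4.1:** Let $m\ge2$ and $p\ge1$, and consider the CTA or the ATC algorithm on a fixed network. Equation (2) is $L_p$-exponentially stable for all bounded regressors satisfying Condition 4.2 **if and only if** the following hold:

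(a) The eigenvalue $1$ of $\mathcal A$ is algebraically simple, and all other eigenvalues lie in the open unit disk.

(b) The vector $\pi$ defined by $\pi^T\mathcal A=\pi^T$ and $\pi^T\mathbf 1=1$ has positive entries.

(c) With $\Pi=\operatorname{diag}(\pi)$, for every complex $\zeta$ with $|\zeta|=1$,
$$\Pi-\mathcal A^T\Pi\mathcal A+(\zeta I-\mathcal A)^*\,\Pi\,(2\Lambda^{-1}-I)\,(\zeta I-\mathcal A)\ge0.\tag{3}$$

Moreover, suppose that (a) and (b) hold. If (3) holds with $(1+\epsilon)\Lambda$ in place of $\Lambda$ for some $\epsilon>0$, then boundedness of the regressors can be dropped. If (3) fails, then (2) diverges for some deterministic, periodic, individually exciting regressors.

We call $\Lambda$ *admissible* if (2) is $L_p$-exponentially stable, for every $p\ge1$, for all bounded regressors satisfying Condition 4.2.

**Corollary 4.1:** Let $m\ge2$, and let (a) and (b) hold. Parts 1)–3) concern the CTA and ATC algorithms.

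1) If $\mathcal A$ is symmetric or has nonnegative entries, every $\Lambda\le2I$ is admissible. For any $\mathcal A$, a common step-size greater than $2$ is inadmissible.

2) In the inner product defined by $\Pi$, the choice $\Lambda=2I$ is admissible if and only if $\mathcal A$ is a contraction. The choice $\Lambda=I$ is admissible if and only if the numerical radius of $\mathcal A$ is at most one.

3) If $\mathcal A$ is symmetric and positive semidefinite, $\Lambda$ is admissible if and only if $\mathcal A(I+\mathcal A)^{-1}\le\Lambda^{-1}$.

4) For the consensus algorithm with symmetric $\mathcal A$, $\Lambda$ is admissible if and only if $\Lambda\le I+\mathcal A$.

*Remark 4.1:* The sufficiency assertions hold for $m=1$ as well, so they contain [1, Th. 4.1]. For a common step-size $\mu$, (3) is the boundary form of the inequality describing the Sz.-Nagy–Foias operator class $C_{2/\mu}$ [17].

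*Remark 4.2:* Boundedness cannot in general be dropped on the boundary of the region. Take $n=1$, $\mu=2$, and regressors of length $k+2$ that cycle through the coordinate axes. The contraction factors $1-2/(1+(k+2)^2)$ have a positive infinite product, so the error does not tend to zero.

### B. Markovian Switching Networks

Under Condition 4.1 there are unique vectors $\ell_s\in\mathbb R^d$ (see Lemma 5.1) such that
$$\ell_s^T\mathbf 1=1,\qquad \ell_s^T=\sum_tp_{st}\,\ell_t^TA_s.\tag{4}$$
Put $\pi_s=B_s^T\sum_tp_{st}\ell_t\in\mathbb R^n$. For $x\in\mathbb R^d$ and $w\in\mathbb R^n$, write $x^+=A_sx-B_sw$ and define
$$q_s(x,w)=\sum_tp_{st}(\ell_t^Tx^+)^2-(\ell_s^Tx)^2+2\sum_{i=1}^n\pi_{s,i}\,w_i\Big[(C_sx)_i-\frac{w_i}{\mu_{s,i}}\Big].\tag{5}$$

Let $\mathcal D$ be empty if some $\pi_{s,i}\le0$. Otherwise, let $\mathcal D$ be the set of positive arrays $\mu=\{\mu_{s,i}\}$ for which there are symmetric matrices $R_s$ and $\varepsilon>0$ such that, for all $s,x,w$,
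$$q_s(x,w)+\sum_tp_{st}(Qx^+)^TR_tQx^+-(Qx)^TR_sQx\le-\varepsilon(\|Qx\|^2+\|w\|^2).\tag{6}$$

These are linear matrix inequalities in $R_s$, $\varepsilon$ and $1/\mu_{s,i}$, and they do not involve $m$. The set $\mathcal D$ is open and is preserved by decreasing any step-size. Hence its closure among positive arrays is
$$\overline{\mathcal D}=\{\mu:\ \tau\mu\in\mathcal D\ \text{for all }0<\tau<1\}.$$

**Theorem 4.2:** Consider (2) under Condition 4.1.

(i) Suppose that $\mu\in\mathcal D$, or that $\mu\in\overline{\mathcal D}$ and the regressors are bounded. Then Condition 4.2 implies $L_2$-exponential stability. For a fixed network, it implies $L_p$-exponential stability for every $p\ge1$.

(ii) Suppose that $m\ge2$ and $\mu\notin\overline{\mathcal D}$. Then there are bounded regressors satisfying Condition 4.2 for which (2) is not $L_1$-exponentially stable. If no $\pi_{s,i}$ is zero, they can be chosen individually exciting and such that (2) diverges. For a fixed network, these can also be chosen deterministic and periodic.

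The regressors in (ii) are functions of the current and past modes. The next corollary shows that the usual connectivity assumptions imply Condition 4.1.

**Corollary 4.2:** Suppose that the matrices $\mathcal A_s$ have nonnegative entries and positive diagonals, and that the union of their graphs is strongly connected. For CTA and ATC, Condition 4.1 holds and $\mathcal D$ contains every array with entries in $(0,2)$. For these arrays, Condition 4.2 implies $L_p$-exponential stability for every $p\ge1$.

## V. Proofs of the Main Theorems

Below, $K$ denotes a constant that may change from line to line but does not depend on time or on the sample point. We write $c_k=X_k^T\ell_{\sigma_k}$. Since $I-\mathbf 1\ell_s^T$ annihilates $\mathbf 1$,
$$\|X_k-\mathbf 1c_k^T\|\le K\|QX_k\|.\tag{7}$$

### A. Proof of Theorem 4.2(i)

*Lemma 5.1:* Under Condition 4.1, $\mathbb E_s\|\hat\Psi_k\|^2\le K\kappa^{2k}$ for some $\kappa\in(0,1)$, and (4) has a unique solution. Furthermore:

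1) If $X_{k+1}=A_{\sigma_k}X_k-B_{\sigma_k}W_k$ with $X_k$ and $W_k$ adapted, then
$$\mathbb E[c_{k+1}\mid\mathcal F_k]=c_k-W_k^T\pi_{\sigma_k}.\tag{8}$$

2) The form $q_s(x,w)$ depends on $x$ only through $Qx$, and $q_s(x,0)\ge0$.

*Proof:* By the Markov property, the sequence $\max_s\mathbb E_s\|\hat\Psi_k\|^2$ is submultiplicative. As it tends to zero, it does so exponentially.

Write $\ell_s=\mathbf 1/d+Q^Tg_s$. Then (4) becomes
$$g_s^T=\tfrac1d\mathbf 1^TA_sQ^T+\sum_tp_{st}\,g_t^T\hat A_s.$$
The $k$th power of the linear part of the right-hand side sends $\{g_s^T\}$ to $\{\mathbb E_s[g_{\sigma_k}^T\hat\Psi_k]\}$, which tends to zero. So the solution exists, is unique, and is the limit of the iteration from any starting point.

By (4), $\sum_tp_{st}\ell_t^Tx^+=\ell_s^Tx-\pi_s^Tw$, which gives (8). Replacing $x$ by $x+\beta\mathbf 1$ changes (5) by
$$2\beta\Big(\sum_tp_{st}\ell_t^Tx^+-\ell_s^Tx+\pi_s^Tw\Big)=0.$$
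Finally, $q_s(x,0)\ge0$ by Jensen's inequality. ∎

We now prove part (i) in three steps.

*Step 1: A dissipation inequality.* If the regressors are bounded, then $F_k^i\le\tau I$ for some $\tau<1$, and $\mu F=(\tau\mu)(F/\tau)$. In both cases of (i), we may therefore write
$$w_k^i=\nu_{\sigma_k,i}\tilde F_k^iu_k^i,\qquad \nu\in\mathcal D,\qquad F_k^i\le\tilde F_k^i\le I.$$
Take $R_s$ and $\varepsilon$ from (6) for $\nu$.

Setting $w=0$ in (6) and using $q_s(x,0)\ge0$ gives
$$R_s\ge\varepsilon I+\sum_tp_{st}\hat A_s^TR_t\hat A_s.$$
Iterating and using Condition 4.1, we obtain $R_s\ge\varepsilon I$. Thus
$$V_k=\|c_k\|^2+\operatorname{tr}(X_k^TQ^TR_{\sigma_k}QX_k)$$
is bounded above and below by positive multiples of $\|X_k\|^2$. Put
$$D_k=\|QX_k\|^2+\sum_i(u_k^i)^T\tilde F_k^iu_k^i,$$
so that $D_k\le KV_k$.

For $w=\nu\tilde Fu$ with $0\le\tilde F\le I$, we have
$$w^T(u-w/\nu)\ge0,\qquad w^T(u-w/\nu)+\|w\|^2/\nu=\nu\,u^T\tilde Fu.$$
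Apply (6) to each of the $m$ columns of $(X_k,W_k)$ and add. Since all $\pi_{s,i}>0$, there is $\alpha_0>0$ such that
$$\mathbb E[V_{k+1}\mid\mathcal F_k]\le V_k-\alpha_0D_k.\tag{9}$$

*Step 2: Decay in $L_1$.* Since $A_s-I=(A_s-I)Q^TQ$ and $\|W_k\|^2\le KD_k$, we have $\|X_{k+1}-X_k\|^2\le KD_k$. Together with (7), this gives
$$\|X_j-\mathbf 1c_k^T\|^2\le K\sum_{l=k}^{j-1}D_l,\qquad k<j\le k+h.\tag{10}$$
The same bound holds for $\|U_j-\mathbf 1c_k^T\|^2$, because $C_s\mathbf 1=\mathbf 1$. Also,
$$c_k^TF_j^ic_k\le2(u_j^i)^T\tilde F_j^iu_j^i+2\|u_j^i-c_k\|^2.$$
Sum over $i$ and $j$ and condition on $\mathcal F_k$. Using $V_k\le\|c_k\|^2+KD_k$ and $\lambda_k\le1$, we get
$$\lambda_kV_k\le K\,\mathbb E\Big[\sum_{l=k}^{k+h}D_l\,\Big|\,\mathcal F_k\Big].$$
Let $\bar h=h+1$. By (9), there is $\alpha\in(0,1)$ such that
$$\mathbb E[V_{k+\bar h}\mid\mathcal F_k]\le(1-\alpha\lambda_k)V_k\le e^{-\alpha\lambda_k}V_k.\tag{11}$$

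Start (2) at time $j$ from a deterministic $X_j$ with $\|X_j\|=1$, and let $N>j+\bar h$. Split
$$\Sigma=\sum_{k=j+1}^{N-\bar h}\lambda_k$$
into the sums $\Sigma_1,\dots,\Sigma_{\bar h}$ over the residue classes of $k$ modulo $\bar h$. Successive conditioning with (9) and (11) gives $\mathbb E[V_Ne^{\alpha\Sigma_l}]\le K$ for each $l$. By convexity of the exponential, $\mathbb E[V_Ne^{\alpha\Sigma/\bar h}]\le K$.

Since $\lambda_k\le h/\bar h$, we have $e^{-\bar h\lambda_k}\le1-\lambda_k$. The Schwarz and Jensen inequalities now yield
$$\big(\mathbb EV_N^{1/2}\big)^2\le K\,\mathbb Ee^{-\alpha\Sigma/\bar h}\le K\Big(\mathbb E\prod_{k=j+1}^{N-\bar h}(1-\lambda_k)\Big)^{\alpha/\bar h^2}\le K\lambda^{\alpha(N-j)/\bar h^2}.$$
For $N\le j+\bar h$, the map $\Psi(N,j)$ is bounded by a constant. Letting $X_j$ run through a basis proves $L_1$-exponential stability.

*Step 3: Higher moments.* For a fixed network, $V_{k+1}$ is $\mathcal F_k$-measurable. So (9) holds pathwise, and $\|\Psi(k,j)\|\le K$. Then $\mathbb E\|\Psi\|^p\le K^{p-1}\mathbb E\|\Psi\|$ proves the claim for every $p$.

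In general, (10) with $j=k+1$ gives $\|c_{k+1}-c_k\|^2+\|QX_{k+1}\|^2\le KD_k$. Hence
$$|V_{k+1}-V_k|^2\le KV_kD_k.$$
For $\xi\ge-1$ and $1<r\le2$, Bernoulli's inequality gives
$$(1+\xi)^r\le(1+\xi)(1+(r-1)\xi)=1+r\xi+(r-1)\xi^2.$$
On $\{V_k>0\}$, take $\xi=(V_{k+1}-V_k)/V_k$. By (9),
$$\mathbb E[V_{k+1}^r\mid\mathcal F_k]\le V_k^r-[r\alpha_0-(r-1)K]\,V_k^{r-1}D_k\le V_k^r$$
when $r$ is close enough to $1$. On $\{V_k=0\}$ the solution stays at zero. Thus $\Psi(k,j)$ is uniformly bounded in $L_{2r}$, and interpolation with Step 2 gives exponential decay in $L_2$. ∎

### B. Proof of Theorem 4.2(ii)

An *input* is a finite sequence of vectors $b_k=b_k(\sigma_0,\dots,\sigma_k)\in\mathbb R^n$, $0\le k<N$. Its *response* is defined by $x_{k+1}=A_{\sigma_k}x_k-B_{\sigma_k}b_k$ and $x_0=0$. Similarly, a *pattern* is a finite sequence of regressors $\varphi_k^i(\sigma_0,\dots,\sigma_k)$, $0\le k<N$. All these variables take finitely many values.

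*Lemma 5.2:* Let Condition 4.1 hold, let all $\pi_{s,i}$ be positive, and let $\mu\notin\overline{\mathcal D}$. Then there are a mode $s_0$ and an input $b$, with response $x$, such that
$$J:=\mathbb E_{s_0}\sum_{k<N}q_{\sigma_k}(x_k,b_k)>0.$$

The proof is given in Appendix A. The next lemma is the key step. It converts such an input into regressors that amplify the error.

*Lemma 5.3:* Let Condition 4.1 hold, $m\ge2$ and $\mu\notin\overline{\mathcal D}$, and suppose that no $\pi_{s,i}$ is zero. Then there are a mode $s_0$ and a pattern for which the solution of (2) with $X_0=\mathbf 1e_1^T$ satisfies $\mathbb E_{s_0}\|c_N\|>1$.

*Proof:* Suppose first that $\pi_{s_0,i}<0$ for some $s_0$ and $i$. Take $N=1$, $\varphi_0^i=e_1$, and all other regressors zero. By (8),
$$\mathbb E_{s_0}c_1=(1-\pi_{s_0,i}\mu_{s_0,i}/2)\,e_1,$$
which has norm greater than one.

Now let all $\pi_{s,i}$ be positive, and take $s_0,b,x$ from Lemma 5.2. Define $r_k\in\mathbb R^n$ by
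$$r_{k,i}=b_{k,i}\big[(C_{\sigma_k}x_k)_i-b_{k,i}/\mu_{\sigma_k,i}\big].$$
The first two terms of (5) telescope in expectation, so
$$J=\mathbb E_{s_0}(\ell_{\sigma_N}^Tx_N)^2+2\,\mathbb E_{s_0}\sum_{k<N}\pi_{\sigma_k}^Tr_k.\tag{12}$$

For $\eta>0$, let $\xi_k$ be the response to the input $g_k=\eta\mathbf 1-r_k$. For $\delta>0$, set
$$X_k=(\mathbf 1+\delta^2\xi_k)e_1^T+\delta x_ke_2^T,\qquad W_k=\delta^2g_ke_1^T+\delta b_ke_2^T.$$
These matrices satisfy the first equation in (2). With $U_k=C_{\sigma_k}X_k$, we have, for every $i$, $k$ and mode history,
$$(w_k^i)^T\big(u_k^i-w_k^i/\mu_{\sigma_k,i}\big)=\delta^2(g_{k,i}+r_{k,i})+O(\delta^4)=\delta^2\eta+O(\delta^4).$$
This is positive for small $\delta$.

Whenever $w^T(u-w/\mu)>0$, the vector
$$\varphi=\frac{w}{\sqrt{\mu w^Tu-\|w\|^2}}\qquad\text{satisfies}\qquad\mu\,\frac{\varphi\varphi^T}{1+\|\varphi\|^2}\,u=w,$$
as substitution shows. This formula defines a pattern for which $X_k$ solves (2).

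It remains to compute the gain. We have
$$\|c_N\|=1+\delta^2\big[\ell_{\sigma_N}^T\xi_N+\tfrac12(\ell_{\sigma_N}^Tx_N)^2\big]+O(\delta^4).$$
By (8), $\mathbb E_{s_0}[\ell_{\sigma_N}^T\xi_N]=-\mathbb E_{s_0}\sum_{k<N}\pi_{\sigma_k}^Tg_k$. Combining this with (12) gives
$$\mathbb E_{s_0}\|c_N\|=1+\delta^2\Big[\frac J2-\eta\,\mathbb E_{s_0}\sum_{k<N}\pi_{\sigma_k}^T\mathbf 1\Big]+O(\delta^4).$$
Choose $\eta$ so that the bracket is positive, and then choose $\delta$ small. ∎

We now prove part (ii).

*Case 1: Some $\pi_{s,i}$ is zero.* Give sensor $i$ the regressors $e_1,\dots,e_m$ cyclically at the successive visits to mode $s$, and let all other regressors vanish. Choose $h$ so that, from every mode, the chain visits $s$ at least $m$ times in the next $h$ steps with probability at least $1/2$. Then $\lambda_k\ge1/(4n(h+1))$, so Condition 4.2 holds. However, $W_k^T\pi_{\sigma_k}=0$, so $\mathbb Ec_k$ is constant by (8). Hence (2) is not $L_1$-exponentially stable.

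*Case 2: No $\pi_{s,i}$ is zero.* We will repeat the pattern of Lemma 5.3, using two facts. First, while all regressors vanish, $\mathbf 1e_1^T$ is an equilibrium, and $\|c_k\|$ is a submartingale for any solution, by (8). Second, if $O$ is orthogonal, replacing every $\varphi_k^i$ by $O\varphi_k^i$ turns a solution $X_k$ into $X_kO^T$.

From any initial mode, use zero regressors until the first visit to $s_0$. If this occurs before time $|\mathcal S|$, which has positive probability, run the pattern. Use zero regressors at all remaining times before $N_1=|\mathcal S|+N$. This gives an extended pattern and a constant $\gamma>0$ such that
$$\mathbb E_s\|c_{N_1}\|\ge1+\gamma\quad\text{for every }s,\text{ when }X_0=\mathbf 1e_1^T.$$

Consider a block of time that starts in state $X$ and mode $s$. Put $c=X^T\ell_s$ and $\varrho=\|QX\|$. The block has three parts:

1) the extended pattern, transformed by an orthogonal $O$ with $Oe_1=c/\|c\|$ (take $O=I$ if $c=0$);

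2) $N_2$ steps with zero regressors;

3) $m$ steps in which every sensor uses $\epsilon e_1,\dots,\epsilon e_m$ in turn.

Let $c'$ and $\varrho'$ be the values at the end of the block, and take expectations conditionally on its start. Suppose first that $\epsilon=0$. By linearity, (7), the submartingale property and Lemma 5.1,
$$\mathbb E\|c'\|\ge(1+\gamma)\|c\|-K_1\varrho,\qquad \mathbb E\varrho'\le K_1\kappa^{N_2}(\|c\|+\varrho),$$
where $K_1$ does not depend on $N_2$. For fixed $N_2$, a positive $\epsilon$ changes the final state by $O(\epsilon^2)(\|c\|+\varrho)$.

Put $L=K_1+1$ and $\vartheta=\min\{\gamma/2,1\}/(L+1)$. Choosing $N_2$ large and then $\epsilon>0$ small, we obtain
$$\mathbb E\|c'\|\ge(1+\gamma)\|c\|-K_1\varrho-\vartheta(\|c\|+\varrho),\qquad \mathbb E\varrho'\le\vartheta(\|c\|+\varrho).$$
Consequently,
$$\mathbb E\big[\|c'\|-L\varrho'\big]\ge(1+\gamma/2)\|c\|-L\varrho\ge(1+\gamma/2)\big(\|c\|-L\varrho\big).$$

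Start from $X_0=\mathbf 1e_1^T$ and concatenate such blocks. After $j$ blocks, $\mathbb E\|c\|\ge(1+\gamma/2)^j$. The one-step maps are uniformly bounded, so the exponential lower bound extends to all times, and (2) diverges. The regressors are bounded and adapted, and the third part of each block makes them individually exciting.

*Periodic regressors for a fixed network.* Here the pattern is deterministic, and $A^k\to\mathbf 1\ell^T$. Starting from $\mathbf 1c^T$, the pattern gives $c_N=\Gamma c$ for an $m\times m$ matrix $\Gamma$ with $\beta=\|\Gamma e_1\|>1$. Let $O$ be a symmetric orthogonal matrix that interchanges $e_1$ and $\Gamma e_1/\beta$.

Form one period from the pattern, $N_2$ zero steps, the pattern transformed by $O$, another $N_2$ zero steps, and part 3) above. As $N_2\to\infty$ and $\epsilon\to0$, the transition map over a period converges to a map that sends $\mathbf 1e_1^T$ to
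$$\mathbf 1(O\Gamma O\Gamma e_1)^T=\beta^2\,\mathbf 1e_1^T.$$
By continuity, its spectral radius exceeds one for some finite $N_2$ and some $\epsilon>0$. This completes the proof. ∎

### C. Proof of Theorem 4.1

*Step 1: The region under (a).* The eigenvalues of $\hat A$ are those of $\mathcal A$ with one copy of $1$ removed. So (a) gives Condition 4.1, and $\ell=B^T\ell=\pi$. If (b) fails, $\mathcal D$ is empty. Assume (b).

We use the strict discrete-time KYP lemma [13, Th. 2], which needs no controllability. Let $\hat A$ have no eigenvalue on the unit circle, and let $q(z,w)$ be a real quadratic form. Then
$$q(z,w)+(\hat Az-\hat Bw)^TR(\hat Az-\hat Bw)-z^TRz$$
is negative definite for some symmetric $R$ if and only if the Hermitian extension of $q$ is negative whenever $w\ne0$, $|\zeta|=1$ and $z=-(\zeta I-\hat A)^{-1}\hat Bw$.

Apply this to (5), with $z=Qx$, and denote the resulting Hermitian form in $w$ by $-w^*H(\zeta)w$. The matrix $H$ is continuous on the unit circle. Replacing $\mu$ by $\tau\mu$ adds $2(\tau^{-1}-1)\Pi\Lambda^{-1}$ to it. Hence
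$$\mu\in\overline{\mathcal D}\iff H(\zeta)\ge0\quad\text{for all }|\zeta|=1,\ \zeta\ne1.\tag{13}$$

For $\zeta\ne1$, we may evaluate (5) at $x=-(\zeta I-A)^{-1}Bw$. Then $x^+=\zeta x$, and the first two terms cancel. Thus
$$H(\zeta)=2\Pi\Lambda^{-1}+\Pi G(\zeta)+G(\zeta)^*\Pi,\qquad G(\zeta)=C(\zeta I-A)^{-1}B.\tag{14}$$
For both CTA and ATC, $G(\zeta)=\mathcal A(\zeta I-\mathcal A)^{-1}$. Substituting $w=(\zeta I-\mathcal A)\xi$ gives $Gw=\mathcal A\xi$ and $w+Gw=\zeta\xi$. Therefore
$$w^*(\Pi+\Pi G+G^*\Pi)w=\xi^*(\Pi-\mathcal A^T\Pi\mathcal A)\xi.$$
So the matrix in (3) equals $(\zeta I-\mathcal A)^*H(\zeta)(\zeta I-\mathcal A)$ for $\zeta\ne1$. By (13) and continuity, (c) is equivalent to $\mu\in\overline{\mathcal D}$.

Since $(1+\epsilon)\mu\in\overline{\mathcal D}$ implies $\mu\in\mathcal D$, Theorem 4.2 now gives every assertion except the necessity of (a).

*Step 2: Necessity of (a).* If (a) fails, one of the following three cases occurs. In each case we construct bounded deterministic regressors that satisfy Condition 4.2 and destroy stability.

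*An eigenvalue lies outside the closed unit disk.* Let all sensors cycle through $\epsilon e_1,\dots,\epsilon e_m$. For small $\epsilon$, the transition map over a period is close to $X\mapsto\mathcal A^mX$. Its spectral radius therefore exceeds one.

*An eigenvalue $\zeta$ with $|\zeta|=1$ has an eigenvector $g\notin\mathbb C\mathbf 1$.* Take $g$ real if $\zeta$ is real, and put $\xi_k=\operatorname{Re}(\zeta^kg)$. Then $\xi_{k+1}=\mathcal A\xi_k$, and $\xi_k$ stays in a compact set disjoint from $\mathbb R\mathbf 1$. For real $\zeta$ this is clear. For nonreal $\zeta$, the sequence lies on an ellipse around the origin, in an invariant plane that does not contain $\mathbf 1$. The same compact set contains $C\xi_k$, since $C$ is $I$ or $\mathcal A$.

In each cycle of $m-1$ steps, let sensor $i$ use
$$e_2-(C\xi_k)_ie_1,\quad\text{followed by}\quad e_3,\dots,e_m.$$
By compactness, the regressors of the first step span the plane of $e_1,e_2$ uniformly in $k$. So Condition 4.2 holds. Along $X_k=\mathbf 1e_1^T+\xi_ke_2^T$, every regressor is orthogonal to the corresponding $u_k^i$. Hence $X_k$ is a solution of (2) that does not decay.

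*The eigenvalue $1$ is geometrically simple but algebraically multiple.* Then $\operatorname{adj}(I-\mathcal A)=\mathbf 1\nu^T$, where $\nu\ne0$ and $\nu^T\mathcal A=\nu^T$. Its trace $\nu^T\mathbf 1$ is the derivative of the characteristic polynomial at $1$, which is zero. So $\nu_i<0$ for some $i$.

Give sensor $i$ the regressor $e_1$ and the other sensors zero. The first column of $X_k$ then evolves by the matrix $\mathcal A-\frac{\mu_i}2Bf_if_i^TC$, where $f_i$ is the $i$th unit vector of $\mathbb R^n$. At $1$, its characteristic polynomial equals
$$\frac{\mu_i}2f_i^TC\operatorname{adj}(I-\mathcal A)Bf_i=\frac{\mu_i\nu_i}2<0.$$
So this matrix has a real eigenvalue greater than one. Now let sensor $i$ cycle through $e_1+\epsilon e_j$, $j=1,\dots,m$. Condition 4.2 then holds, and for small $\epsilon$ the spectral radius over a period still exceeds one. ∎

### D. Proofs of the Corollaries

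*Proof of Corollary 4.1:* If $\mathcal A$ has nonnegative entries, Jensen's inequality gives $\mathcal A^T\Pi\mathcal A\le\Pi$. If $\mathcal A$ is symmetric, the same follows from (a) and $\Pi=I/n$. Hence (3) holds for $\Lambda\le2I$. For $\Lambda=\mu I$ and $\zeta=-1$, the quadratic form of (3) at $\mathbf 1$ equals $4(2/\mu-1)$. This proves 1).

The matrix in (3) equals $\Pi-\mathcal A^T\Pi\mathcal A$ for $\Lambda=2I$, and $2\Pi-\bar\zeta\Pi\mathcal A-\zeta\mathcal A^T\Pi$ for $\Lambda=I$. This proves 2).

For 3) and 4), use (13) and (14), which also apply to the consensus algorithm with $G(\zeta)=(\zeta I-\mathcal A)^{-1}$. For $a\in(-1,1]$,
$$\operatorname{Re}\frac1{e^{\mathrm i\omega}-a}=\frac{\cos\omega-a}{1+a^2-2a\cos\omega}$$
is nondecreasing in $\cos\omega$. Diagonalizing $\mathcal A$ shows that $H(\zeta)\ge H(-1)$ in both cases. The condition $H(-1)\ge0$ reads $\Lambda^{-1}\ge\mathcal A(I+\mathcal A)^{-1}$ in 3), and $\Lambda^{-1}\ge(I+\mathcal A)^{-1}$ in 4). ∎

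*Proof of Corollary 4.2:* From each mode there is a path of positive probability, of a common length $N$, that runs through all modes $n-1$ times in succession. The product of the $\mathcal A_s$ along it has positive entries. Thus $\max_ix_i-\min_ix_i$ never increases, and in every $N$ steps it shrinks by a fixed factor with probability bounded away from zero. This gives Condition 4.1.

Iterating (4) from $\mathbf 1/n$ shows that $\ell_s$ is nonnegative. Applying (4) $N$ times then shows that it is positive, and hence so is $\pi_s$.

If all $\mu_{s,i}\le2$, each $I-\mu_{s,i}F_k^i$ is a contraction. The largest row norm of $X_k$ therefore never increases, whatever the regressors are. Divergence is impossible, so Theorem 4.2(ii), applied with $m=2$, gives $\mu\in\overline{\mathcal D}$. Arrays with entries below $2$ thus lie in $\mathcal D$. Since $\Psi$ is uniformly bounded, Theorem 4.2(i) extends to every $p$. ∎

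## VI. Examples

*Example 6.1:* The network simulated in [1] has the positive definite matrix
$$\mathcal A=\begin{pmatrix}2/3&1/3&0\\1/3&1/2&1/6\\0&1/6&5/6\end{pmatrix}.$$
By Corollary 4.1, the admissible step-sizes for $m\ge2$ are exactly those with
$$\Lambda\le I+\mathcal A^{-1}=\frac13\begin{pmatrix}10&-5&1\\-5&13&-2\\1&-2&7\end{pmatrix}.$$
If $\mu_1=\mu_3=1$, this reduces to $\mu_2\le3$. So the second sensor can use a step-size at which it could diverge on its own. For any $\mu_2>3$, some periodic regressors make the whole network diverge.

*Example 6.2:* The spectrum of $\mathcal A$ does not determine the region. Let $n\ge3$ and $m\ge2$, let $f,g$ be orthonormal vectors in $\mathbf 1^\perp$, and let
$$\mathcal A=\tfrac1n\mathbf 1\mathbf 1^T+\beta fg^T,\qquad\beta\ge0.$$
This matrix achieves exact averaging in two steps for every $\beta$. For a common step-size $\mu$, (14) gives
$$nH(\zeta)=\tfrac2\mu I-\tfrac1n\mathbf 1\mathbf 1^T+\beta(\bar\zeta fg^T+\zeta gf^T).$$
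The exact condition is therefore $\mu\le2/\max\{1,\beta\}$.

*Example 6.3:* The divergence assertion needs $m\ge2$. Take
$$\mathcal A=\frac13\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad(\mu_1,\mu_2)=(8/3,\,1/3).$$
As $\zeta\to1$, $H(\zeta)$ tends to the indefinite matrix $\frac18\begin{pmatrix}0&-1\\-1&21\end{pmatrix}$. So for $m\ge2$ some periodic regressors cause divergence.

For $m=1$, an ATC step is multiplication by $\mathcal A\operatorname{diag}\{d_1,d_2\}$, with $d_1\in[-5/3,1]$ and $d_2\in[2/3,1]$. Checking the vertices shows that all these matrices map the hexagon with vertices $\pm(1,1)$, $\pm(0,1)$, $\pm(4/5,0)$ into itself. All solutions are therefore bounded.

## VII. Concluding Remarks

For bounded regressors of dimension at least two, we have characterized the fixed weights and step-sizes for which the cooperative information condition guarantees exponential stability of diffusion NLMS. We have obtained the corresponding mean-square characterization for Markovian networks that achieve mean-square consensus.

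Several cases are not settled here. These include the exact region for $m=1$ and the behavior on the boundary for unbounded regressors. For random networks, they also include the exact region for higher moments, and for regressors that are independent of the modes.

## Appendix A: Proof of Lemma 5.2

We adapt the available storage construction of [12]. By Lemma 5.1, we may regard $q_s$ as a form in $(z,w)$ with $z=Qx$, where
$$z_{k+1}=\hat A_{\sigma_k}z_k-\hat B_{\sigma_k}b_k.$$
Write $|b|^2=\mathbb E_s\sum_{k<N}\|b_k\|^2$. Conditioning on $\mathcal F_{j+1}$ in the $j$th term of the variation-of-constants formula, and using Lemma 5.1, gives
$$\|z_k\|_{L_2}\le K\kappa^k\|z_0\|+K\sum_{j<k}\kappa^{k-j}\|b_j\|_{L_2}.$$
By Young's convolution inequality, uniformly in $N$,
$$\mathbb E_s\sum_{k<N}\|z_k\|^2\le K(\|z_0\|^2+|b|^2).\tag{15}$$

Suppose that the lemma is false, so that $\mathbb E_s\sum_{k<N}q_{\sigma_k}(z_k,b_k)\le0$ for every $s$, $N$ and $b$ when $z_0=0$. Fix $\tau\in(0,1)$, and let $q_s^\tau$ be the form (5) for the step-sizes $\tau\mu$. Then
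$$q_s^\tau\le q_s-2\eta\|w\|^2,\qquad\eta=(\tau^{-1}-1)\min_{s,i}\frac{\pi_{s,i}}{\mu_{s,i}}>0.$$
Put $q_s'=q_s^\tau+\varepsilon(\|z\|^2+\|w\|^2)$, and define
$$J_N(s,z,b)=\mathbb E_s\sum_{k<N}q'_{\sigma_k}(z_k,b_k),\qquad z_0=z.$$
By (15), for a small $\varepsilon>0$ independent of $N$, we have $J_N(s,0,b)\le-\eta|b|^2$. For general $z$, split $z_k$ into its free and forced parts. The Schwarz inequality and (15) give
$$J_N(s,z,b)\le-\eta|b|^2+K\|z\|\,|b|+K\|z\|^2\le K\|z\|^2.$$

Inputs of length $N$, identified when they agree almost surely, form a finite-dimensional space. The function $J_N$ is a quadratic form in $(z,b)$ that is negative definite in $b$. Hence
$$S_N(s,z)=\max_bJ_N(s,z,b)$$
is a quadratic form in $z$, bounded above by $K\|z\|^2$. It is nonnegative and nondecreasing in $N$, because $q_s'(z,0)\ge0$ and an input can be extended by zero. It therefore converges to a quadratic form $z^TR_sz$.

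Choosing $b_0=w$ and then an optimal input from time one gives
$$S_{N+1}(s,z)\ge q_s'(z,w)+\sum_tp_{st}\,S_N(t,\hat A_sz-\hat B_sw).$$
Letting $N\to\infty$, we obtain (6) for $\tau\mu$. As $\tau\in(0,1)$ was arbitrary, $\mu\in\overline{\mathcal D}$, which is a contradiction. ∎
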